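# Minimax Algorithms for Anomaly Detection When the Cyclostationary Baseline and Its Period Are Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest detection in statistically periodic data is studied when normal behavior must be learned from $m$ cycles of a long period $T$. No structure is imposed within a cycle, and the post-change parameters may vary from sample to sample. For exponential families, the minimax delay at mean time to false alarm $\beta$ is shown to be asymptotic to $\max\{\log\beta/I,\ \log\min(\beta,T)/I_m\}$, where $I$ and $I_m$ are single-letter information numbers. For Gaussian data with $\beta\ge T$, the second term is $(1+1/m)\log T/I$. If the period is also unknown, this term is shown to become $(1+1/\sqrt m)^2\log T/I$ for every $m$ above an absolute constant. Algorithms attaining both limits are given. The unknown-period analysis uses a sum-difference estimate from work on the Kakeya problem.

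**Index Terms**— Cyclostationary behavior, change detection, learned baseline, unknown period, minimax delay

## 1. Introduction

Traffic counts, social media activity and many other monitored signals follow a daily or weekly pattern. An operator who wants to detect departures from this pattern is seldom given the pattern itself. It has to be learned from a few past cycles, and sometimes the length of a cycle has to be learned too.

Banerjee, Whipps, Gurram and Tarokh [1] modeled such data as an independent and periodically identically distributed (i.p.i.d.) process, and posed the problem of detecting deviations from *learned* behavior. Their theorems treat the period and the baseline as known. They also assume that the parameters are constant on batches, with finitely many post-change values.

This paper determines, to first order, what the learning costs. Its main features are as follows.

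1. With the period known and the baseline arbitrary and unknown, we find the minimax delay and an algorithm that attains it (Theorem 4.1). There are three regimes. For $\beta\le T$, learning multiplies the delay by $I/I_m$. For $T\le\beta\le T^{I/I_m}$, the leading term does not grow with $\beta$. For larger $\beta$, learning is free.

2. For Gaussian data, one rule is valid and minimax over all baselines, and also attains the known-baseline delay whenever the batch model of [1] holds with long batches (Theorem 4.2).

3. With the period unknown as well, we find the Gaussian minimax delay for all large $m$ (Theorem 4.3). At $\beta=T$, coming within a factor $1+\delta$ of the known-baseline delay takes $1/\delta$ training cycles if the period is known. It takes about $4/\delta^2$ cycles if it is not.

4. Later optimality theory for i.p.i.d. processes [2], [3], [4] assumes a known baseline. Unknown pre-change laws are treated in [5], [6], [7], [8] for i.i.d. data, where all past samples inform the same law. Here there are $T$ unknown parameters with $m$ observations each, as in the problem of Neyman and Scott [9], so the baseline cannot be estimated consistently. The number $I_m$ is a composite analogue of Gutman's exponent for testing with training data [10].

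## 2. Motivating Data

The New York City counts analyzed in [1] have 6598 samples per day. The baseline there was fitted on one day and summarized by four Poisson means. The same paper observes that a weekly period can contain hundreds of thousands of samples. We therefore let the period grow while the number of training cycles stays fixed.

## 3. Mathematical Model and Problem Formulation

Let $p_\theta(y)=\exp(\theta\cdot y-\psi(\theta))$, $y\in\mathbb R^d$, be a minimal exponential family. Let $\Theta$ be a compact set of normal parameters. Let $\mathcal A$ be a compact set of pairs $(\theta,\lambda)$ with $\theta\in\Theta$, such that every section $\Lambda(\theta)=\{\lambda:(\theta,\lambda)\in\mathcal A\}$ is nonempty. All parameters lie in the interior of the natural parameter space.

A *baseline* is a periodic sequence $\boldsymbol\theta=(\theta_k)_{k\in\mathbb Z}$ in $\Theta$. We observe independent variables $Y_k$, $k\ge1-mT$. Those with $k\le0$ are the training data. For a change point $\gamma\ge1$,

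$$Y_k\sim p_{\theta_k}\ \ (k<\gamma),\qquad Y_k\sim p_{\lambda_k},\ \ \lambda_k\in\Lambda(\theta_k)\ \ (k\ge\gamma).$$

This is the all-batch change model of [1], with batches of size one and arbitrary $\lambda_k$. We write $\mathbb P_\gamma$ for the law, which includes the randomness of the training data, and $\mathbb P_\infty$ when there is no change.

**Definition 1.** Given a class of baselines, a possibly randomized stopping time $\tau\ge1$ is *admissible* if $\mathbb E_\infty[\tau]\ge\beta$ for every baseline in the class. Following Pollak [11], its delay is

$$\mathcal D(\tau)=\sup_{\boldsymbol\theta}\mathcal D_{\boldsymbol\theta}(\tau),\qquad \mathcal D_{\boldsymbol\theta}(\tau)=\sup_{(\lambda_k),\,\gamma}\mathbb E_\gamma[\tau-\gamma\mid\tau\ge\gamma],$$

where $\gamma$ ranges over times with $\mathbb P_\infty(\tau\ge\gamma)>0$. The infimum of $\mathcal D(\tau)$ over admissible $\tau$ is denoted by $\Delta_{\rm k}$ for the class of baselines with period $T$. It is denoted by $\Delta_{\rm u}$ for the class with any period at most $T$.

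Throughout, $m$ is fixed and $\beta,T\to\infty$ with $\log\beta=o(T)$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the baseline and the anomaly.

**Definition 2.** For laws $G$ on $\mathcal A$ and $\pi$ on $\Theta$, put $Q_G=\int p_\theta^{\otimes r}\otimes p_\lambda\,dG$ and $P_\pi=\int p_\theta^{\otimes(r+1)}d\pi$. Define

$$I_r=\min_{G,\pi}D(Q_G\|P_\pi),\qquad I=\min_{\theta\in\Theta}\ \min_{\rho\text{ on }\Lambda(\theta)}D\Big(\int p_\lambda\,d\rho\,\Big\|\,p_\theta\Big).$$

Let $(G^*,\pi^*)$ attain $I_r$, with mixtures $Q^*,P^*$, and put $z_r=\log(dQ^*/dP^*)$.

The minima exist by compactness and lower semicontinuity. Every log-ratio of such mixtures is bounded in absolute value by $C_r(1+\sum_i|y_i|)$. These log-ratios therefore have uniformly bounded exponential moments near zero.

We assume $I_m>0$. For Poisson or unit-variance Gaussian data, this holds for all $m\ge1$ as soon as $\lambda\ne\theta$ on $\mathcal A$. Indeed, $(X-Y)^2-X-Y$ and $(X-Y)^2-2$, respectively, are unbiased for the squared difference of the means of $X$ and $Y$. Hence $Q_G\neq P_\pi$.

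The *Gaussian model* has $p_\theta=\mathcal N(\theta,1)$, $\Theta=[-\bar\epsilon,\bar\epsilon]$ and $\Lambda(\theta)=[\theta+\epsilon,\theta+\bar\epsilon]$, where $0<\epsilon\le\bar\epsilon$. In this model,

$$I=\epsilon^2/2,\qquad I_m=I\,m/(m+1).$$

For $I_m$, point masses at $(0,\epsilon)$ and $\epsilon/(m+1)$ give the upper bound. The lower bound follows from

$$D(Q\|P)\ge\mathbb E_Qz-\log\mathbb E_Pe^z\tag{1}$$

with $z=\frac{m\epsilon}{m+1}(y-\bar x-\epsilon/2)$, where $\bar x$ averages the first $m$ coordinates and $y$ is the last. For $I$, use $z=\epsilon(y-\theta-\epsilon/2)$.

We need three lemmas. Part (i) of the first is the joint information projection of [12].

**Lemma 3.1.**

(i) *We have $\mathbb E e^{z_r}\le1$ under every $p_\theta^{\otimes(r+1)}$, $\theta\in\Theta$, and $\mathbb Ez_r\ge I_r$ under every $p_\theta^{\otimes r}\otimes p_\lambda$, $(\theta,\lambda)\in\mathcal A$.*

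(ii) *$I_r$ increases to $I$ as $r\to\infty$.*

*Proof.* (i) Let $P'=p_\theta^{\otimes(r+1)}$. Optimality of $P^*$ gives $\mathbb E_{Q^*}\log(1+s(dP'/dP^*-1))\le0$ for $0<s<1$. Divide by $s$ and apply Fatou's lemma as $s\downarrow0$ to get $\mathbb E_{P'}e^{z_r}\le1$. Since $Q^*$ minimizes $D(\cdot\|P^*)$ over a convex set, Csiszár's inequality [13] gives $D(Q\|P^*)-D(Q\|Q^*)\ge I_r$ on that set. The left side is $\mathbb E_Qz_r$.

(ii) Monotonicity follows from data processing. Taking $G=\delta_\theta\otimes\rho$ and $\pi=\delta_\theta$ gives $I_r\le I$.

Let $X$ denote the first $r$ coordinates. Matching the sample mean gives an estimator $\hat\theta(X)\in\Theta$ with $\sup_\theta\mathbb E_\theta|\hat\theta-\theta|\le a_r^2$, where $0<a_r\to0$. Let $B_P$ and $B_Q$ be the sets of $x$ on which the posterior mean of $|\hat\theta-\theta|$ exceeds $a_r$, under $\pi^*$ and $G^*$ respectively. Then $P^*(B_P)\le a_r$ and $Q^*(B_Q)\le a_r$. Data processing gives

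$$Q^*(B_P)\le(I+\log2)/\log(1/a_r)\to0.$$

By the chain rule, some $x_r\notin B_P\cup B_Q$ has $D(Q^*(\cdot|x_r)\|P^*(\cdot|x_r))\le I_r(1+o(1))$. Along a subsequence, $\hat\theta(x_r)\to\theta$, and the two posteriors converge to $\delta_\theta$ and to a law $\delta_\theta\otimes\rho$ on $\mathcal A$. Lower semicontinuity gives $I\le\lim I_r$. ∎

A large mean time to false alarm does not by itself prevent a rule from nearly always stopping early. The next lemma limits this behavior, using Lai's change of measure [14].

**Lemma 3.2.** *Let $\tau$ be admissible and $\mathcal D_{\boldsymbol\theta}(\tau)\le d$, where $d\to\infty$. Suppose each $\Lambda(\theta_k)$ carries a law $\rho_k$ with $D(\int p_\lambda d\rho_k\|p_{\theta_k})\le\bar I$, for a constant $\bar I$. Then, uniformly in $\boldsymbol\theta$,*

$$\mathbb P_\infty(\tau>\beta/2)\ge\beta e^{-(\bar I+o(1))d}.$$

*Proof.* Fix $\eta>0$ and put $v=\lceil(1+\eta)d\rceil$. Let a change occur at $\gamma$, with independent $\lambda_k\sim\rho_k$. Given $\tau\ge\gamma$, Markov's inequality shows that $\tau<\gamma+v$ with probability at least $\eta/(1+\eta)$. By Chebyshev's inequality, the log-likelihood ratio of these $v$ observations exceeds $v(\bar I+\eta)$ with probability $O(1/v)$. Hence, for large $d$ and every $\gamma$,

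$$\mathbb P_\infty(\tau<\gamma+v\mid\tau\ge\gamma)\ge h:=\frac{\eta}{2(1+\eta)}e^{-v(\bar I+\eta)}.$$

Summing the resulting geometric tail gives $\beta\le\mathbb E_\infty\tau\le\beta/2+(v/h)\,\mathbb P_\infty(\tau>\beta/2)$. Let $\eta\downarrow0$. ∎

Apply the lemma to a constant baseline attaining $I$. Since a probability is at most one, every admissible $\tau$ satisfies, at that baseline,

$$\mathcal D_{\boldsymbol\theta}(\tau)\ge(1-o(1))\log\beta/I.\tag{2}$$

**Lemma 3.3.** *Let $K\to\infty$, $w\asymp\log K$ and $J=\lfloor K/(4w)\rfloor$. Call $\{(j-1)w+1,\dots,jw\}$ block $j$. Put $U_j=\{\tau>(j-1)w\}$ and $F_j=U_j\setminus U_{j+1}$.*

(i) *If a law $P$ has $P(U_{J+1})\ge K^{-C}$, there is an interval $\mathcal J=\{a,\dots,b-1\}\subset[1,J]$ of $n=K^{1-o(1)}$ indices with $p:=P(U_a)\ge K^{-C}$ and $P(U_b)\ge p/2$.*

(ii) *If $\mathcal D(\tau)\le(1-\eta)w$ and $Q_j$ is a mixture of laws with $\gamma=(j-1)w+1$, then $Q_j(F_j)\ge\eta\,Q_j(U_j)$.*

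*Proof.* For (i), take $\lceil C\log_2K\rceil+1$ consecutive intervals of the largest possible equal length. The probability $P(U_j)$ cannot halve across all of them. For (ii), apply Markov's inequality to each component of the mixture and integrate. ∎

## 4. Algorithms for Anomaly Detection

Every algorithm below stops at time $N=\lceil2\beta\rceil$ if it has not stopped earlier. We will show that

$$\mathbb P_\infty(\tau=N)\to1\quad\text{uniformly in the baseline.}\tag{3}$$

This is stronger than admissibility. It also means that conditioning on $\tau\ge\gamma$ at most doubles any probability. (If all $\gamma$ are to have $\mathbb P_\infty(\tau\ge\gamma)>0$, stop with probability $1/2$ per step from time $N$ on.) The design parameters are a large integer $M\ge m$ and a small $\eta>0$, both fixed before limits are taken.

### 4.1. Algorithm for a Known Period

Each sample is compared with its predecessors at the same phase. Define

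$$Z_i^{(r)}=z_r(Y_{i-rT},\dots,Y_{i-T},Y_i),\qquad W_n^{(r)}=\max_{\max\{n-T,\,(r-m)T\}<k\le n}\ \sum_{i=k}^nZ_i^{(r)}.$$

This is a window-limited CUSUM of e-values, in the sense of [15]. Put $A(x)=\log(x\log x)$ and $N_1=\min\{N,(M+1)T\}$. Let $\tau_{\rm k}$ be the first $n$ at which one of the following holds:

- $n\le N_1$ and $W_n^{(m)}\ge A(N_1)$;
- $n>MT$ and $W_n^{(M)}\ge A(N)$;
- $n=N$.

**Theorem 4.1.** *We have*

$$\Delta_{\rm k}\sim\max\Big\{\frac{\log\beta}{I},\ \frac{\log\min(\beta,T)}{I_m}\Big\}.$$

*For each $\delta>0$ and large enough $M$, the rule $\tau_{\rm k}$ satisfies (3), and its delay is eventually within a factor $1+\delta$ of this value.*

*Proof.* Write $K=\min(\beta,T)$.

*False alarms.* The summands of $W_n^{(r)}$ use distinct phases, so they are independent. By Lemma 3.1, the products of their exponentials, taken backward from $n$, form a $\mathbb P_\infty$-supermartingale. Ville's inequality gives $\mathbb P_\infty(W_n^{(r)}\ge A)\le e^{-A}$. Hence $\mathbb P_\infty(\tau_{\rm k}<N)\le1/\log N_1+1/\log N$, which proves (3).

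*Delay.* Take $(r,A)=(m,A(N_1))$ if $\gamma\le MT$, and $(r,A)=(M,A(N))$ otherwise. For $\gamma\le i<\gamma+T$, the $Z_i^{(r)}$ are independent and their reference samples precede the change. Their means are therefore at least $I_r$. For $0<\eta<I_m$, the uniform exponential moments give a $u>0$ with $\mathbb Ee^{-uZ_i^{(r)}}\le e^{-u(I_r-\eta)}$. Thus

$$\mathbb P_\gamma(\tau_{\rm k}-\gamma\ge s\mid\tau_{\rm k}\ge\gamma)\le2e^{u(A-s(I_r-\eta))},\qquad1\le s\le T.\tag{4}$$

Values $s>T$ contribute at most $2Ne^{u(A-T(I_r-\eta))}=o(1)$ to the mean. The delay is therefore at most $A/(I_r-\eta)+O(1)$. The upper bound follows because $A(N_1)\sim\log K$, $A(N)\sim\log\beta$ and $I_M\to I$.

*Lower bound.* By (2), only the second term remains. Put $w=\lfloor(1-2\eta)\log K/I_m\rfloor$. Suppose that, along a subsequence, an admissible $\tau$ has $\mathcal D(\tau)\le(1-\eta)w$. Lemma 3.2 gives $\mathbb P_\infty(U_{J+1})\ge K^{-C}$ for every baseline, with $C$ constant.

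Define a no-change law $P$ by tossing a fair coin for each block $j\le J$. On heads, draw the block's baseline values independently from $\pi^*$. On tails, draw them independently from the $\theta$-marginal of $G^*$. Here $r=m$, and the other phases are held fixed. Define $Q_j$ in the same way, except that the change starts with block $j$, where the pairs $(\theta_k,\lambda_k)$ are drawn independently from $G^*$. Take $\mathcal J,n,p$ from Lemma 3.3.

Let $X_j$ be the training data at the phases of block $j$. Let $L_j$ be the likelihood ratio of $Q_j$ to $P$ up to the end of block $j$. It depends only on $X_j$ and the observations in that block.

The heads component gives $L_j\le2\exp(\sum Z_i^{(m)})$, with the sum over block $j$. So $Q_j(L_j>K^{1-\eta})=o(1)$ by the law of large numbers. The tails component shows that

$$f(X_j)=\mathbb E_P[L_j\mid X_j],\qquad g(X_j)=\mathbb E_P[L_j\mathbf 1\{L_j>K^{1-\eta}\}\mid X_j]$$

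both lie in $[0,2]$. Their $P$-means are $1$ and $o(1)$. Given $X_j$, the observations in block $j$ are independent of $U_j$. Therefore

$$Q_j(U_j)=\mathbb E_P[f(X_j);U_j],\qquad Q_j(F_j)\le K^{1-\eta}P(F_j)+\mathbb E_P[g(X_j);U_j].$$

The $X_j$ are i.i.d. under $P$. By Hoeffding's inequality, the averages of $f$ and $g$ over $\mathcal J$ are within $n^{-1/4}$ of their means, outside an event of probability at most $4e^{-\sqrt n/2}=o(p)$. Since $U_b\subset U_j\subset U_a$ and the $F_j$ are disjoint,

$$\sum_{j\in\mathcal J}Q_j(U_j)\ge(\tfrac12-o(1))np,\qquad\sum_{j\in\mathcal J}Q_j(F_j)\le K^{1-\eta}p+o(np)=o(np).$$

This contradicts Lemma 3.3(ii). Let $\eta\downarrow0$. ∎

### 4.2. Algorithm for a Batch Model That May Be Wrong

The rest of Section 4 concerns the Gaussian model. Put $\ell_x=\sqrt{2\log x}$. By a union bound, the maximum of at most $x^{a+o(1)}$ standard normal variables is w.h.p. at most $(\sqrt a+o(1))\ell_x$, whatever their dependence. Define

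$$S_w(t)=w^{-1/2}\sum_{i=0}^{w-1}Y_{t-i}.$$

Let $\mu(t)$ be the same expression in the baseline, and let $\xi(t)=S_w(t)-\mathbb ES_w(t)$.

Suppose the cycle is divided into given batches of length at least $b_{\min}$, where $b_{\min}/\log\beta\to\infty$. Take $w=\lceil(1+2\eta)^2\ell_\beta^2/\epsilon^2\rceil$. Extend the last training cycle periodically. Let $\tilde S(t)$ and $\hat\mu(t)$ be the normalized window sums of this extension and of its batch means. Let $\tau_{\rm b}$ be the minimum of $\tau_{\rm k}$ and the first $t\in[w,N_1]$ with

$$S_w(t)-\hat\mu(t)>\max_{w\le t'\le N_1}\big(\tilde S(t')-\hat\mu(t')\big)+\eta\ell_\beta.\tag{5}$$

**Theorem 4.2.** *The rule $\tau_{\rm b}$ has the guarantees of Theorem 4.1 for all baselines of period $T$. For each $\delta>0$, if $\eta$ is small and $M$ is large, its delay on baselines that are constant on each batch is eventually at most $(1+\delta)\log\beta/I$. By (2), the constant $1/I$ is optimal.*

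*Proof.* The variance of $\hat\mu(t)$ is at most $w/b_{\min}=o(1)$. So w.h.p. $\hat\mu-\mathbb E\hat\mu=o(\ell_\beta)$ throughout $[w,N_1]$.

Cut this range into a bounded number of intervals of length at most $T/2$. Without a change, $S_w$ and $\tilde S$ have the same law on each interval. The maxima of $S_w-\mathbb E\hat\mu$ and $\tilde S-\mathbb E\hat\mu$ there have the same mean, and both fluctuate by $O_P(1)$ by Gaussian concentration [16]. Hence w.h.p. (5) never occurs. Thus (3) and (4) hold for $\tau_{\rm b}$.

If the baseline is constant on batches, then $\mathbb E\hat\mu=\mu$, and w.h.p. the right side of (5) is at most $(1+\eta+o(1))\ell_\beta$. For $\gamma\le MT$, the rule therefore stops by time $\gamma+w-1$ w.h.p. By (4), the remaining event contributes $o(\log\beta)$ to the delay. For $\gamma>MT$, the bound (4) alone suffices. ∎

### 4.3. Algorithm for an Unknown Period

Assume $\beta\ge T$. Let $\mathcal Q$ be the set of integers in $(T/2,T]$. Every period at most $T$ has a multiple in $\mathcal Q$, so the baseline has a period $q_0\in\mathcal Q$. Define the commuting operators

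$$(R_q^rx)(t)=\frac1r\sum_{j=1}^rx(t-jq).$$

We use two kinds of test.

The *max–min test* with parameters $(r,w)$ runs whenever the required samples exist. It alarms at $t$ if

$$\max_{q\in\mathcal Q}\min_{q'\in\mathcal Q}\ (1-R_q^r)(1-R_{q'}^r)S_w(t)>(1+5/\sqrt r)\,\ell_\beta.\tag{6}$$

The operator removes the baseline if either $q$ or $q'$ is a period. This is in the spirit of the Fine–Wilf theorem [17].

The *screened test* uses $S=S_{w_0}$, where $w_0=\lceil(1+m^{-1/2}+2\eta)^2\ell_T^2/\epsilon^2\rceil$. Let $m\ge8$ and $m'=\lfloor m/4\rfloor$. A candidate $q\in\mathcal Q$ is *kept* if

$$\sum_{-T<t\le0}(Y_t-Y_{t-q})^2\le2T+\sqrt T\log T\tag{7}$$

and, for all $q'\in\mathcal Q$, $-T<t\le0$ and $1\le j\le\lceil m/2\rceil$,

$$\Big|\frac1{m'}\sum_{i=0}^{m'-1}\big(S(t-iq')-S(t-iq'-jq)\big)\Big|\le\frac{4\ell_T}{\sqrt{m'}}.\tag{8}$$

Both conditions use only training data. The test alarms at $t\in[w_0,(2M+1)T]$ if some kept $q$ has

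$$(1-R_q^m)S(t)>(1+m^{-1/2}+\eta)\,\ell_T.\tag{9}$$

Let $\tau_{\rm u}$ be the earliest of $N$ and the alarms of

- the screened test;
- the max–min test with $r=1$ and $w_1=\lceil(14\ell_\beta/\epsilon)^2\rceil$;
- the max–min test with $r=M$ and $w_2=\lceil(1+9/\sqrt M)^2\ell_\beta^2/\epsilon^2\rceil$.

**Theorem 4.3.** *In the Gaussian model with $\beta\ge T$, we have $\Delta_{\rm u}=O(\log\beta)$ for every $m\ge2$. There is an absolute constant $m_0$ such that, for every $m\ge m_0$,*

$$\Delta_{\rm u}\sim\frac1I\max\Big\{\log\beta,\ \Big(1+\frac1{\sqrt m}\Big)^2\log T\Big\}.$$

*For each $\delta>0$, if $\eta$ is small and $M$ is large, the rule $\tau_{\rm u}$ satisfies (3), and its delay is eventually within a factor $1+\delta$ of this value.*

The difficulty is that many wrong periods may be kept, and each may bias (9) at different times. Two lemmas show that the times at which any of them has a large bias are rare. The first uses the standard pigeonhole argument on the growth of sumsets.

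**Lemma 4.4.** *Let $\Gamma$ be a finite abelian group and $\mu:\Gamma\to\mathbb R$. Let $H=-H\subset\Gamma$ contain $0$, and suppose $\sum_t(\mu(t+g)-\mu(t))^2\le V$ for all $g\in H$. Then there is a set $B$ with $|B|\le4V(1+\log_2|\Gamma|)^2$ such that*

$$|\mu(t+g)-\mu(t)|\le2\quad\text{whenever }g\in H\text{ and }t,\,t+g\notin B.$$

*Proof.* Write $rH$ for the $r$-fold sumset, with $0H=\{0\}$. Some $r\le\log_2|\Gamma|$ has $|(r+1)H|\le2|rH|$. Put $H'=(r+1)H$. Let $B$ consist of those $t$ for which $|\mu(t+x)-\mu(t)|>1$ for at least $|H'|/4$ elements $x\in H'$.

By the triangle inequality, $\sum_t(\mu(t+x)-\mu(t))^2\le(r+1)^2V$ for each $x\in H'$. Summing over $x$ gives $|B|\le4(r+1)^2V$.

Now let $g\in H$ and $t,t+g\notin B$. Every $x\in rH$ has $x\in H'$ and $x-g\in H'$, and there are at least $|H'|/2$ such $x$. For one of them, $\mu(t+x)$ is within $1$ of both $\mu(t)$ and $\mu(t+g)$. ∎

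The second lemma is a sum-difference estimate of the kind introduced by Bourgain [18] and Katz and Tao [19]. The logarithmic dependence on $m$ is due to Tao [20, Theorem 1.3]. We include a short derivation from two published results.

- *Balog–Szemerédi–Gowers* ([21, Theorem 2.29], with Ruzsa's triangle inequality). Let $\mathcal X,\mathcal Y\subset\mathbb Z$ have at most $n$ elements each, and let $\kappa\ge2$. Suppose at least $n^2/\kappa$ pairs in $\mathcal X\times\mathcal Y$ have their sum in a set of size $n$. Then some $A\subset\mathcal X$ has $|A|\ge\kappa^{-O(1)}n$ and $|A-A|\le\kappa^{O(1)}|A|$.
- *Bukh* [22, Theorem 3]. If $|A-A|\le\kappa|A|$ and $c_1,\dots,c_k$ are integers, then the sum of the dilates $c_i\cdot A$ has at most $\kappa^{7+12\sum_i\log_2(1+|c_i|)}|A|$ elements.

**Lemma 4.5.** *There is an absolute $c\in(0,1]$ with the following property. Let $B\subset\mathbb Z$ be finite, and let $j_1,j_2,j_3\in\{1,\dots,m\}$ be distinct. Then at most $2|B|^{2-c/\log m}$ integers $t$ admit an integer $q$ with $t-j_1q,\ t-j_2q,\ t-j_3q\in B$.*

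*Proof.* Put $n=|B|$, $u=j_2-j_3$ and $v=j_3-j_1$. Choose one $q$ for each such $t$, and form the edge $(x,y)=(u(t-j_1q),\,v(t-j_2q))$. Then

$$x+y\in\mathcal C:=(j_2-j_1)\cdot B,\qquad\phi(x,y):=vj_2x-uj_1y=uv(j_2-j_1)t.$$

So distinct $t$ give distinct edges, and $\phi$ is injective on edges. Assume there is an edge, and write their number as $2n^2/\kappa$, where $\kappa\ge2$.

Delete every $x$ of degree below $n/\kappa$. At least $n^2/\kappa$ edges remain. The first cited result gives a set $A$ of remaining $x$'s with $|A|\ge\kappa^{-O(1)}n$ and $|A-A|\le\kappa^{O(1)}|A|$.

Let $E$ be the set of $y$ with at least $|A|/(2\kappa)$ neighbors in $A$. At least $|A|n/(2\kappa)$ edges lie in $A\times E$. For $y\in E$, the translate $y+A$ contains at least $|A|/(2\kappa)$ points of $\mathcal C$. A maximal set $E_0\subset E$ with disjoint translates therefore has size $\kappa^{O(1)}$, and $E\subset E_0+A-A$. By Bukh's theorem,

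$$\kappa^{-O(1)}n^2\le|\phi(A\times E)|\le|E_0|\,\big|vj_2\cdot A-uj_1\cdot A+uj_1\cdot A\big|\le\kappa^{O(\log m)}n.$$

Hence $\kappa\ge n^{c/\log m}$. ∎

*Proof of Theorem 4.3.* Write $\ell=\ell_T$. All window lengths are $o(T)$, so windows at distinct lags along one progression are disjoint.

*Step 1: the max–min tests.* The noise in (6) is $\xi(t)$ plus a Gaussian remainder with standard deviation at most $3/\sqrt r$.

Without a change, bound the minimum by its value at $q'=q_0$, where the mean vanishes. There are at most $\beta^{2+o(1)}$ pairs $(t,q)$ with $t\le N$. So w.h.p. the statistic never exceeds $(1+3\sqrt{2/r}+o(1))\ell_\beta$, and there is no alarm.

With a change, take $q=q_0$ and $t=\gamma+w-1$, assuming the test is running then. All lagged windows precede the change, so the mean is at least $\epsilon\sqrt w$ for every $q'$. W.h.p. the noise is at least $-(3/\sqrt r+o(1))\ell_\beta$ for all $q'$. Hence the test $(M,w_2)$ alarms w.h.p.

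For the test $(1,w_1)$, the mean exceeds the threshold by at least $8\ell_\beta$, and the noise has standard deviation at most $4$. It fails with probability at most $T\beta^{-4}\le\beta^{-3}$. If $m\ge2$, this test is running at $\gamma+w_1-1$ for every $\gamma$. Used alone, with the stop at $N$, it proves $\Delta_{\rm u}=O(\log\beta)$.

*Step 2: screening.* The left side of (7) is $\|a_q+e_q\|^2$, where $a_q=(\theta_t-\theta_{t-q})_{-T<t\le0}$. The vector $e_q$ is centered Gaussian, and its covariance has trace $2T$ and operator norm at most $4$. By the Gaussian and weighted chi-square tail bounds [16], w.h.p. every $q$ satisfies

$$\big|\|e_q\|^2-2T\big|\le\sqrt T\log T,\qquad|\langle a_q,e_q\rangle|\le\|a_q\|\log T.$$

On this event $q_0$ passes (7), and every $q$ that passes has

$$\|a_q\|^2\le3\sqrt T\log T.\tag{10}$$

There are at most $mT^3$ statistics in (8), each with standard deviation at most $2/\sqrt{m'}$. W.h.p. all are within $4\ell/\sqrt{m'}$ of their means. The means vanish for $q=q_0$, so $q_0$ passes. For $q'=q_0$, the mean is $\mu(t)-\mu(t-jq)$, which is thus at most $8\ell/\sqrt{m'}$ in absolute value if $q$ passes. Every $j\le m$ is a sum of at most two tested lags, and $m'\ge m/8$. Hence a kept $q$ has

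$$|\mu(t)-\mu(t-jq)|\le50\ell/\sqrt m\qquad(t\in\mathbb Z,\ 1\le j\le m).\tag{11}$$

Let $\mathcal Q^*$ be the deterministic set of $q\in\mathcal Q$ satisfying (10) and (11). W.h.p. the kept set contains $q_0$ and is contained in $\mathcal Q^*$.

*Step 3: one exceptional set.* By (10) and Young's convolution inequality, each $q\in\mathcal Q^*$ has

$$\sum_{t\in\mathbb Z/q_0\mathbb Z}(\mu(t)-\mu(t-q))^2\le3w_0\sqrt T\log T.$$

Apply Lemma 4.4 in $\mathbb Z/q_0\mathbb Z$ with $H=\{\pm jq:q\in\mathcal Q^*,\ 0\le j\le m\}$ and $V=3m^2w_0\sqrt T\log T$. Lift the resulting set to the integers in $[1-mT,(2M+1)T]$. This gives a set $B$ of size at most $T^{1/2+o(1)}$ such that, in this range,

$$|\mu(t)-\mu(t-jq)|\le2\quad\text{if }q\in\mathcal Q^*,\ j\le m,\text{ and }t,\,t-jq\notin B.\tag{12}$$

*Step 4: false alarms of the screened test.* Without a change, the statistic in (9) equals

$$b_q(t)+\xi(t)+\zeta_q(t)/\sqrt m.$$

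Here $b_q=(1-R_q^m)\mu$, and for each pair $(t,q)$ the variables $\xi(t)$ and $\zeta_q(t)$ are independent standard normals.

Consider any deterministic family of at most $T^{1+a+o(1)}$ pairs, where $a\ge1/m$. W.h.p., throughout the family, $\xi\le(1+o(1))\ell$ and $\xi+\sqrt a\,\zeta\le(1+a+o(1))\ell$. Combining these with weights $1-(am)^{-1/2}$ and $(am)^{-1/2}$ gives

$$\xi(t)+\zeta_q(t)/\sqrt m\le\big(1+\sqrt{a/m}+o(1)\big)\ell.\tag{13}$$

Divide the pairs with $q\in\mathcal Q^*$ into three classes.

(a) *Neither $t$ nor any lag $t-jq$, $1\le j\le m$, is in $B$.* Then $b_q(t)\le2$ by (12). By (13) with $a=1$, the statistic is at most $(1+m^{-1/2}+o(1))\ell$.

(b) *$t\notin B$, and one or two lags are in $B$.* The values of $t$, $j$ and $t-jq$ determine $q$, so there are at most $T^{3/2+o(1)}$ such pairs. By (11) and (12), $b_q(t)\le2+100\ell m^{-3/2}$. By (13) with $a=1/2$, the statistic is at most

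$$\big(1+(2m)^{-1/2}+100m^{-3/2}+o(1)\big)\ell.$$

This is below the threshold for $m\ge350$.

(c) *$t\in B$, or at least three lags are in $B$.* By Lemma 4.5, at most $T^{1-c/(2\log m)+o(1)}$ values of $t$ occur. W.h.p. $\xi(t)\le(1-c/(4\log m)+o(1))\ell$ at all of them, and $\zeta_q(t)\le(\sqrt2+o(1))\ell$. With (11), the statistic is at most

$$\Big(1-\frac c{4\log m}+\frac{52}{\sqrt m}\Big)\ell.$$

This is less than $\ell$ once $m$ exceeds an absolute constant.

Together with Steps 1 and 2, this proves (3).

*Step 5: delay.* If $\gamma\le2MT$, then w.h.p. $q_0$ is kept and satisfies (9) at $t=\gamma+w_0-1$. If $\gamma>2MT$, the test $(M,w_2)$ is running at $\gamma+w_2-1$ and alarms w.h.p. The test $(1,w_1)$ covers the remaining event. Thus

$$\mathcal D(\tau_{\rm u})\le\max(w_0,w_2)+o(1)\,w_1+2N\beta^{-3}.$$

Since $\ell_x^2/\epsilon^2=\log x/I$, this is the required upper bound.

*Step 6: lower bound.* By (2), only the second term remains. We hide a dip in the baseline that cancels part of the anomaly. The estimate uses the truncated second moment method, as in [23].

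Fix $s\in(0.98,1)$ and put $w=\lfloor s^2(1+m^{-1/2})^2\log T/I\rfloor$. Suppose that, along a subsequence, an admissible $\tau$ has $\mathcal D(\tau)\le(1-\eta)w$. Let $P$ be the no-change law for the zero baseline. For $m\ge350$, Lemma 3.2 with $\bar I=I$ gives

$$P(\tau>\beta/2)\ge T^{1-(1+m^{-1/2})^2-o(1)}\ge T^{-1/6}.$$

Take $\mathcal J$, $n$ and $p\ge T^{-1/6}$ from Lemma 3.3, with $K=T$.

Let $\mathcal Q_0$ be the set of multiples of $w$ in $(T-T/(4m),T]$, so that $|\mathcal Q_0|=T^{1-o(1)}$. For $j\in\mathcal J$ and $q\in\mathcal Q_0$, consider the baseline of period $q$ equal to $-s\ell/\sqrt{mw}$ on block $j$ and its translates, and to zero elsewhere. Its values lie in $\Theta$. Let the change start with block $j$, with $\lambda_k=\theta_k+\epsilon$. Let $Q_j$ be the average of these laws over $q$.

The dip occupies exactly $m$ training blocks, ending at $jw-iq$ for $1\le i\le m$. The likelihood ratio of the training data is

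$$L_{j,q}=\exp(s\ell\zeta_{j,q}-s^2\ell^2/2),$$

where $\zeta_{j,q}$ is minus the normalized sum over those blocks, a standard normal under $P$.

If $jw-iq=j'w-i'q'$, then $i=i'$, because $|j-j'|w\le T/4$ while $|iq-i'q'|\ge3T/4$ for $i\ne i'$. So distinct pairs $(j,q)$ share at most one training block, and they share none if $j=j'$. Each pair shares a block with at most $m|\mathcal Q_0|$ others.

Split the average of $L_{j,q}$ over $q$ as $f_j+g_j$, where $f_j$ collects the terms with $\zeta_{j,q}\le\ell$. Under $Q_j$, the normalized sum of the observations in block $j$ has mean $(s+o(1))\ell$, whatever $q$ is. The likelihood ratio of that block therefore exceeds $T^s$ with $Q_j$-probability $o(1)$. It is independent of the training data and of $U_j$. Hence

$$Q_j(F_j)\le T^s\,\mathbb E_P[f_j;F_j]+\mathbb E_P[g_j;U_j]+o(1)\,Q_j(U_j).\tag{14}$$

The variable $f_j$ is an average of $|\mathcal Q_0|$ independent terms in $[0,T^{1-(1-s)^2}]$, with mean $1-o(1)$. By Bernstein's inequality, all $f_j$ lie in $[1/2,2]$ outside an event whose probability is smaller than every power of $1/T$. Therefore

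$$\sum_{j\in\mathcal J}Q_j(U_j)\ge(\tfrac14-o(1))np,\qquad T^s\sum_{j\in\mathcal J}\mathbb E_P[f_j;F_j]\le3T^sp=o(np).\tag{15}$$

It remains to bound the contribution of $n^{-1}\sum_jg_j$. The terms with $\zeta_{j,q}>3\ell/2$ contribute a mean of at most $T^{-(3/2-s)^2}\le T^{-1/4}=o(p)$. The other terms give the average $\bar g$ of $L_{j,q}\mathbf 1\{\ell<\zeta_{j,q}\le3\ell/2\}$ over $\mathcal J\times\mathcal Q_0$. Its mean is $o(1)$.

Each term of $\bar g$ has second moment at most $T^{2s^2-(2s-3/2)^2}\le T^{9/5}$. Two pairs that share a block have $\zeta$'s with correlation $1/m$, so their terms have covariance at most $e^{s^2\ell^2/m}\le T^{2/m}$. It follows that

$$\operatorname{Var}\bar g\le T^{-1/5+o(1)}+T^{-1+2/m+o(1)}=o(p).$$

By the Cauchy–Schwarz inequality, $\mathbb E_P[\bar g;U_a]\le p\,\mathbb E_P\bar g+\sqrt{p\operatorname{Var}\bar g}=o(p)$. Thus $\sum_j\mathbb E_P[g_j;U_j]=o(np)$.

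With (14) and (15), this gives $\sum_jQ_j(F_j)=o\big(\sum_jQ_j(U_j)\big)$, contradicting Lemma 3.3(ii). Let $s\uparrow1$ and $\eta\downarrow0$. ∎

## 5. Numerical Results and Conclusions

We evaluate Theorem 4.1 for the count model used in [1], in which an anomaly doubles a Poisson mean. Let the normal means range over $[\theta_0,\theta_1]$, with $\theta_1\ge2\theta_0>0$, and put $\kappa=(m+2)/(m+1)$. Then

$$I=\theta_0(2\log2-1),\qquad I_m=\theta_0\big(2\log2-(m+2)\log\kappa\big).$$

Point masses at the means $(\theta_0,2\theta_0)$ and $\kappa\theta_0$ attain this value of $I_m$. The matching lower bound is (1) with $z=y\log2-(y+\sum_ix_i)\log\kappa$, for which $\mathbb Ee^z=1$ under every common mean.

The factor $I/I_m$ is $2.27$, $1.64$ and $1.32$ for $m=1$, $2$ and $4$. With one training day and no trusted batch structure, the first-order delay is thus $2.27$ times the known-baseline value for $\beta\le T$. It then stays flat until $\beta\approx T^{2.27}$. These figures are values of the asymptotic formula, not simulations.

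For Gaussian data with $\beta\ge T$, the results are summarized below.

| Setting | $I\times$ minimax delay |
|---|---|
| Baseline known, or constant on long given batches | $\log\beta$ |
| Baseline learned, period known | $\max\{\log\beta,\ (1+1/m)\log T\}$ |
| Baseline and period learned, $m\ge m_0$ | $\max\{\log\beta,\ (1+1/\sqrt m)^2\log T\}$ |

The constant $m_0$ given by our proof is large, and we have not computed it. The exact unknown-period delay remains open for small $m$, for $\beta<T$, and for non-Gaussian families. We have also not treated anomalies confined to a single batch.
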